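# TOTAL OPTIMALITY OF INCREMENTALLY OPTIMAL ALLOCATIONS WHEN SEARCH PATTERNS OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the classical model of search for a stationary object, effort placed at a point acts only at that point, and a search which makes the best use of each increment of effort also makes the best use of the total. This paper asks when that remains true if effort must be applied to overlapping tracks or regions. The detection function is assumed to be the same at all points and to have a continuous, positive, strictly decreasing derivative.

For search of the plane along tracks in two fixed directions, incrementally optimal allocations are totally optimal for every target density if, and only if, the detection function is, up to a constant factor, exponential or a gamma mixture of exponentials. With any larger finite number of directions, no detection function has this property. For exponential and gamma-mixture detection, a finite family of regions has the property for all target distributions and all costs if, and only if, its incidence matrix avoids two submatrices, one of order three and one of order four. In the affirmative cases uniformly optimal search plans exist.

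## 1. INTRODUCTION

A search planner can seldom place effort at a single point. An aircraft flies a track, and a party on the ground is assigned a region. Different tracks and regions overlap, so that effort spent on one changes the value of the others. Suppose the planner receives effort in installments and spends each as well as possible, given what has already been spent. We ask for which systems of tracks or regions, and for which sensors, this loses nothing against knowing the total in advance.

Without overlap the answer is known. Koopman [6] observed that nothing is lost when the detection function is exponential. Stone [14] showed that the exponential law is irrelevant here. If the target has a density, then any Borel detection function will do, and in a countable space concavity suffices. He also gave conditions for the existence of uniformly optimal plans, a notion due to Arkin [1]. The treatment in [15] and the recent work [5] retain the assumption that effort acts pointwise. Washburn [16] studies searches made of a few overlapping uniformly searched regions, including myopic choice of their efforts. For general coverage problems, the standard guarantee for a greedy rule is the approximation factor $1-1/e$ of [8].

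A related question arises in regression, where one asks when a stagewise method follows the path of $\ell_1$-constrained optima. This is known to happen when the path is monotone [12], and for a fixed design with squared error there is a criterion in terms of the Gram matrix [3, 4]. We seek conditions on the overlaps alone, valid for every target distribution.

In section 2 we give a sufficient condition for total optimality, based on truncating allocations. In section 3 we prove existence of uniformly optimal plans and a converse. These yield a matrix criterion for a finite set of patterns to have the property for all target distributions and costs. In section 4 we show that for regions this criterion reduces to two forbidden configurations. In section 5 we settle the case of tracks in finitely many directions. With two directions, the exponential law which [14] removed from Koopman's hypotheses is needed again, and its only companions are the gamma mixtures introduced by Richardson and Belkin [10] to model uncertain sweep width.

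We use the following framework. Let $R$, the set of locations, and $S$, the set of *patterns*, be Borel subsets of Euclidean spaces. Let $\mu$ be a $\sigma$-finite Borel measure on $S$. Fix Borel maps $\pi_i:R\to S$ and bounded nonnegative Borel functions $k_i$ on $R$, for $i=1,\dots,d$. For a function $q$ on $S$ put

$$Kq(x)=\sum_{i=1}^d k_i(x)\,q(\pi_i(x)).$$

We call $(K,\mu)$ a *system*. An *allocation* is a nonnegative, real-valued, $\mu$-integrable Borel function on $S$; allocations which agree a.e. are identified. The model of [14] has $d=1$, $k_1=1$, and $\pi_1$ the identity. We have two other cases in mind.

*Finite systems.* Here $S=\{1,\dots,d\}$ and $\pi_j\equiv j$. A unit of effort on pattern $j$ costs $c_j=\mu(\{j\})>0$ and produces coverage $k_j(x)$ at $x$. We regard $K$ as the matrix $(k_j(x))$, with a row for each location. If each $k_j$ is the indicator of a nonempty set, the patterns are called *regions*.

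*Tracks.* Here $R$ is the plane and $\nu_1,\dots,\nu_d$ are pairwise nonparallel unit vectors. The set $S$ consists of $d$ copies of the real line, each with Lebesgue measure, and $Kq(x)=\sum_i q(i,x\cdot\nu_i)$. Thus $(i,u)$ is the track $\{x:x\cdot\nu_i=u\}$.

A finite measure $Q$ on $R$ is *admissible* if each $Q\circ\pi_i^{-1}$ is absolutely continuous with respect to $\mu$. The Radon-Nikodym theorem then gives a function $K^*Q$ on $S$ such that

$$\int_R Kq\,dQ=\int_S q\,K^*Q\,d\mu\qquad\text{for all Borel } q\ge0 .$$

A *prior* is an admissible probability measure $P$ for which $K1$ is not $P$-a.e. zero. For tracks, every probability density gives a prior.

Throughout, the detection function $b:[0,\infty)\to[0,1]$ is *regular*. That is, $b(0)=0$, and $b'$ is finite, continuous, positive, and strictly decreasing on $[0,\infty)$. We say that $b$ is of *gamma type* if

$$b(y)=\kappa(1-e^{-\alpha y})\qquad\text{or}\qquad b(y)=\kappa\bigl(1-(1+\alpha y)^{-\gamma}\bigr),\tag{1.1}$$

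where $0<\kappa\le1$ and $\alpha,\gamma>0$. The second function is the average of $\kappa(1-e^{-wy})$ over a gamma distribution for $w$. The detection probability and the cost of an allocation are

$$E(q)=\int_R b(Kq)\,dP,\qquad C(q)=\int_S q\,d\mu .$$

An allocation $q\ge q_0$ is a *best extension* of $q_0$ if it maximizes $E$ among allocations which are at least $q_0$ and cost $C(q)$. It is *optimal* if it is a best extension of $0$. As in [14], a sequence $(q_1,q_2,\dots)$ is *incrementally optimal* if each $q_i$ is a best extension of $q_{i-1}$, where $q_0=0$. It is *totally optimal* if each $q_i$ is optimal. We say that a system has the *Koopman property* for $b$ if, for every prior, every incrementally optimal sequence is totally optimal.

The word *increasing* is used in the weak sense. Inequalities between vectors hold coordinatewise, and $\mathbf 1$ is a vector of ones.

## 2. INCREMENTAL OPTIMIZATION

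For an allocation $q$, let $\rho_q=K^*Q$, where $dQ=b'(Kq)\,dP$. This is the rate of return on additional effort. We begin with the usual multiplier rule.

**LEMMA 2.1:** Let $q\ge q_0$ be allocations with $C(q)>C(q_0)$. Then $q$ is a best extension of $q_0$ if, and only if, there is a $\lambda>0$ such that

$$\rho_q\le\lambda\ \text{ a.e.},\qquad \rho_q=\lambda\ \text{ a.e. on }\{q>q_0\}.\tag{2.1}$$

In that case $q$ maximizes $E-\lambda C$ over all allocations which are at least $q_0$.

**PROOF:** Since $yb'(y)\le b(y)\le1$, we have $\int\rho_q\,q\,d\mu\le1$. Suppose $q$ is a best extension, and let $r\ge q_0$ have the same cost. As $\varepsilon$ decreases from $1$ to $0$, the quotients $[b(Kq+\varepsilon K(r-q))-b(Kq)]/\varepsilon$ increase to $b'(Kq)K(r-q)$. They are bounded below by $-1$ and have nonpositive integrals. By monotone convergence,

$$\int\rho_q\,(r-q_0)\,d\mu\le\int\rho_q\,(q-q_0)\,d\mu .$$

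Define $\lambda$ so that the right side equals $\lambda(C(q)-C(q_0))$. Since $r-q_0$ may be any nonnegative function with integral $C(q)-C(q_0)$, we get $\rho_q\le\lambda$ a.e. The definition of $\lambda$ then forces equality a.e. on $\{q>q_0\}$. Also $\lambda>0$, because $\int\rho_q\,d\mu=\int b'(Kq)K1\,dP>0$.

Conversely, (2.1) and concavity give, for every allocation $r\ge q_0$,

$$E(r)-E(q)\le\int\rho_q\,(r-q)\,d\mu\le\lambda\,(C(r)-C(q)).$$

This proves the lemma.

Since $b$ is bounded, $b'$ maps $[0,\infty)$ onto $(0,b'(0)]$. For $s\ge0$ define $\Theta_s$ by

$$b'(\Theta_s(y))=e^{-s}b'(y).$$

Then $\Theta_s(y)$ is continuous in $(s,y)$, strictly increasing in $s$, and $\Theta_0(y)=y$. If $b$ is of gamma type and $s>0$, then

$$\Theta_s(y)=\theta y+t\qquad\text{for some }\theta\ge1\text{ and }t>0.\tag{2.2}$$

Indeed, in the first case of (1.1), $\theta=1$ and $t=s/\alpha$. In the second, $\theta=e^{s/(\gamma+1)}$ and $t=(\theta-1)/\alpha$.

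We say that a system *admits truncation* if, for every real-valued Borel function $h$ on $S$ and every $t>0$, there is a Borel function $g$ such that

$$0\le g\le h^+,\qquad Kg(x)\text{ lies between }t\text{ and }Kh(x)\text{ for all }x\in R.\tag{2.3}$$

Here $h^+=\max(h,0)$, and "between" includes the endpoints.

**THEOREM 2.2:** A system which admits truncation has the Koopman property for every $b$ of gamma type.

**PROOF:** By induction it suffices to show that a best extension $q_2$ of an optimal $q_1$ is optimal. We may assume $0<C(q_1)<C(q_2)$, the other cases being immediate. Let $\lambda_1$ and $\lambda_2$ be the multipliers of Lemma 2.1 for the pairs $(0,q_1)$ and $(q_1,q_2)$. Since $\rho_{q_2}\le\rho_{q_1}$, we have $\lambda_2=e^{-s}\lambda_1$ for some $s\ge0$.

Put $L=E-\lambda_2C$. We know that $q_2$ maximizes $L$ among allocations which are at least $q_1$. It is therefore enough to find, for each allocation $q$, an allocation $\hat q\ge q_1$ with $L(\hat q)\ge L(q)$. If $s=0$, take $\hat q=q_1$.

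Let $s>0$, and let $\theta$ and $t$ be as in (2.2). The allocation $\bar q=\theta q_1$ satisfies

$$\bar q\ge q_1,\qquad \bar q=0\text{ where }q_1=0,\qquad \Theta_s(Kq_1)=K\bar q+t.\tag{2.4}$$

Choose $g$ to satisfy (2.3) for $h=q-\bar q$, and set $\hat q=\bar q+g$. Then $q_1\le\hat q\le\bar q+q$, so $\hat q$ is an allocation. For every allocation $r$,

$$L(r)=\int_R\bigl[b(Kr)-e^{-s}b'(Kq_1)\,Kr\bigr]\,dP-e^{-s}\int_S(\lambda_1-\rho_{q_1})\,r\,d\mu,\tag{2.5}$$

and both integrals are finite because $\rho_{q_1}\le\lambda_1$.

For fixed $x$, the function $y\mapsto b(y)-e^{-s}b'(Kq_1(x))\,y$ is concave, with its maximum at $\Theta_s(Kq_1(x))=K\bar q(x)+t$. By (2.3), $K\hat q(x)$ lies between this point and $Kq(x)$. Hence the first integral in (2.5) is at least as large for $\hat q$ as for $q$.

The factor $\lambda_1-\rho_{q_1}$ is nonnegative and vanishes a.e. where $q_1>0$. Where $q_1=0$ we have $\hat q=g\le q$. Hence the second integral is no larger for $\hat q$ than for $q$. Thus $L(\hat q)\ge L(q)$, and the theorem is proved.

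We call a matrix *equalizable* if $M^{-1}\mathbf 1\ge0$ for each of its nonsingular square submatrices $M$. In search terms, whenever $m$ patterns can be combined in just one way to cover $m$ locations equally at level one, that way uses no negative effort.

**LEMMA 2.3:** A system admits truncation in each of the following cases.

(a) Each $k_i$ takes only the values $0$ and $1$, and $\sum_i k_i\le2$.

(b) The system is finite and $K$ is equalizable.

**PROOF:** For (a), let $\chi(u)=\min(u^+,t)$ and $g=\chi\circ h$. If $\sum_i k_i(x)\le1$, then (2.3) is clear at $x$. Otherwise $Kh(x)=u+v$, where $u$ and $v$ are values of $h$. Since $\chi(t-v)=t-\chi(v)$,

$$Kg(x)-t=\chi(u)-\chi(t-v).$$

The function $\chi$ is increasing and has Lipschitz constant one. Hence the right side lies between $0$ and $u-(t-v)=Kh(x)-t$.

For (b), first impose (2.3) only for $x$ in a finite set $R_0$. Choose signs $\varepsilon_j,\delta_x\in\{-1,1\}$ so that $h$ belongs to the polyhedron

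$$\Pi=\{v:\ \varepsilon_jv_j\ge0\text{ for }j\in S,\ \ \delta_x(Kv(x)-t)\ge0\text{ for }x\in R_0\}.$$

A polyhedron containing no line is the sum of the convex hull of its vertices and its recession cone [13, Chapter 8]. Thus $h=g+u$, where $g$ is a convex combination of vertices of $\Pi$, $\varepsilon_ju_j\ge0$, and $\delta_xKu(x)\ge0$. It follows that $g_j$ lies between $0$ and $h_j$, and that $Kg(x)$ lies between $t$ and $Kh(x)$ for $x\in R_0$.

A vertex is determined by $d$ independent equations of the forms $v_j=0$ and $Kv(x)=t$. So it is either $0$, or consists of zeros and a vector $tM^{-1}\mathbf 1$ with $M$ a nonsingular submatrix of $K$. Hence $g\ge0$, and so $0\le g\le h^+$.

Finally, each $x$ imposes a closed condition on $g$ in the compact set $\{0\le g\le h^+\}$. Any finite number of these conditions can be met, so all of them can. This proves the lemma.

The decomposition in (b) is a form of Rockafellar's conformal decomposition into elementary vectors [11]. Case (a) includes tracks in two directions, and also a target on the edges of any finite graph with effort applied at the vertices. A related monotonicity, the growth of the active regions with the mass in partial optimal transport, appears in [2].

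The next example shows that some condition on the overlaps is needed.

**EXAMPLE 2.4:** Let $R=\{1,2,3\}$, $P=(\frac14,\frac14,\frac12)$, and $b(y)=1-e^{-y}$. Take the regions $\{1,3\}$, $\{2,3\}$, $\{3\}$ with costs $2,2,1$, and put $\ell=\log2$. For $q_1=(0,0,\ell)$ we find $\rho_{q_1}\equiv\frac14$, so $q_1$ is optimal. By Lemma 2.1, $q_2=(\frac34\ell,\frac34\ell,\ell)$ is a best extension of $q_1$. It costs $4\ell$, and $E(q_2)=1-2^{-7/4}-2^{-7/2}<0.615$. The allocation $(\ell,\ell,0)$ has the same cost and detects with probability $0.625$.

## 3. EXISTENCE THEOREM AND A CONVERSE

A *uniformly optimal plan* is a Borel function $\eta$ on $S\times[0,\infty)$, increasing in its second argument, such that $\eta(\cdot,T)$ is an optimal allocation of cost $T$ for every $T$.

We use the theorem of Komlós [7]: a sequence bounded in $L^1$ has a subsequence whose arithmetic means converge a.e. to an integrable function. It is stated there for probability measures, and extends to $\sigma$-finite measures by a change of density.

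**THEOREM 3.1:** Fix a system, a regular $b$, and a prior. Every allocation $q_0$ has a best extension of each cost $T\ge C(q_0)$. If every incrementally optimal sequence is totally optimal, then a uniformly optimal plan exists.

**PROOF:** Take a maximizing sequence of extensions of cost $T$, and let $q$ be the a.e. limit of the means of a subsequence. Since $E$ is concave, the means are also maximizing. Since $P$ is admissible, their images under $K$ converge $P$-a.e. to $Kq$. By bounded convergence $E(q)$ equals the supremum, and by Fatou's lemma $C(q)\le T$. Adding a strictly positive integrable function strictly increases $E$, so $C(q)=T$. This proves the first assertion.

Let $V(T)$ be the value of an optimal allocation of cost $T$. Then $V$ is strictly increasing and concave, and hence continuous for $T>0$. For each $n$, choose an incrementally optimal sequence with costs $2^{-n},2\cdot2^{-n},3\cdot2^{-n},\dots$. Let $\eta_n(\cdot,T)$ be its last term of cost at most $T$, or $0$ if there is none.

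Let $J$ be the set of positive dyadic rationals. For each $T\in J$ and all large $n$, the allocation $\eta_n(\cdot,T)$ is optimal and costs $T$. Choose weights $\omega_T>0$ with $\sum_{T\in J}\omega_TT<\infty$, and apply Komlós's theorem to $(\eta_n)$ on $S\times J$ with the measure $\mu\times\omega$. After modification on a null set of patterns, the limit $\eta$ is finite and increasing in $T$. As above, $E(\eta(\cdot,T))\ge V(T)$ and $C(\eta(\cdot,T))\le T$. So $\eta(\cdot,T)$ is optimal of cost $T$ for $T\in J$.

Put $\eta(\cdot,0)=0$, and for the remaining $T$ take the supremum of $\eta(\cdot,T')$ over $T'\in J$ with $T'<T$. Monotone convergence and the continuity of $V$ complete the proof.

For the converse we need a way of locating a finite matrix inside a system. An $m\times m$ nonnegative matrix $M$ is *embedded* in $(K,\mu)$ if there are disjoint Borel sets $S_1,\dots,S_m\subset S$ of finite positive measure, and nonzero admissible measures $Q_1,\dots,Q_m$ carried by disjoint Borel sets $R_1,\dots,R_m$, such that:

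(i) $K1_{S_j}=M_{ij}$ on $R_i$.

(ii) $K^*Q_i$ is a.e. constant on each $S_j$.

(iii) For $Q=\sum_iQ_i$, we have $K^*Q=1$ a.e. on $\bigcup_jS_j$ and $K^*Q<1$ a.e. elsewhere.

By (i), the constant in (ii) is $M_{ij}Q_i(R)/\mu(S_j)$. We apply $\Theta_s$ to vectors coordinatewise.

**LEMMA 3.2:** Let $b$ be regular, and let $M$ be nonsingular and embedded in $(K,\mu)$. Suppose a uniformly optimal plan exists for every prior which is a positive combination of $Q_1,\dots,Q_m$. Then

$$M^{-1}\Theta_s(Mz)\ge z\qquad\text{for all }z\ge0\text{ and }s\ge0.\tag{3.1}$$

In particular, $M^{-1}\mathbf 1\ge0$.

**PROOF:** By continuity we may assume that all coordinates of $z$ are positive. Put $z(s)=M^{-1}\Theta_s(Mz)$, and take the prior

$$P=a\sum_iQ_i/b'((Mz)_i),$$

where $a$ is a normalizing constant. Suppose all coordinates of $z(s)$ are positive, and let $q^s=\sum_jz_j(s)1_{S_j}$. By (i), $b'(Kq^s)\,dP=ae^{-s}\,dQ$. By (iii) and Lemma 2.1, $q^s$ is optimal. Moreover,

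$$C(q^s)=\int Kq^s\,dQ\ge\int Kq^0\,dQ=C(q^0).$$

Let $r$ be any optimal allocation of cost $C(q^s)$. Strict concavity of $b$ gives $Kr=Kq^s$ a.e. with respect to $P$, and hence to $Q$. Therefore $\int r\,K^*Q\,d\mu=C(q^s)=C(r)$, and by (iii), $r$ vanishes a.e. outside $\bigcup_jS_j$. Let $\bar r_j$ be the mean of $r$ on $S_j$. Integrating $Kr=Kq^s$ with respect to each $Q_i$ and using (ii), we obtain $M\bar r=Mz(s)$. So $\bar r=z(s)$.

Apply this to a uniformly optimal plan at the costs $C(q^0)\le C(q^s)$. The result is $z(s)\ge z$. Thus the relatively open set of $s\ge0$ for which $z(s)$ is strictly positive coincides with the closed set on which $z(s)\ge z$. It contains $0$, so it is all of $[0,\infty)$. This proves (3.1). The last assertion follows on taking $z=0$ and $s>0$.

**THEOREM 3.3:** Let $K$ be the matrix of a finite system, and let $b$ be of gamma type. The following are equivalent.

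(a) $K$ is equalizable.

(b) The system has the Koopman property for every choice of costs.

(c) A uniformly optimal plan exists for every prior and every choice of costs.

For any regular $b$, (b) implies (c) and (c) implies (a).

**PROOF:** Lemma 2.3 and Theorem 2.2 show that (a) implies (b). Theorem 3.1 shows that (b) implies (c).

Assume (c), and let $M$ be a nonsingular submatrix with rows $x_1,\dots,x_m$. Let $Q_i$ be the unit mass at $x_i$. Choose $c_j=\sum_ik_j(x_i)$ if $j$ is a column of $M$, and $c_j>\sum_ik_j(x_i)$ otherwise. Since $K^*Q(j)=\sum_ik_j(x_i)/c_j$, this embeds $M$. Lemma 3.2 gives $M^{-1}\mathbf 1\ge0$, which proves the theorem.

The converse uses the freedom to choose the costs. For a single fixed vector of costs we claim only that (a) is sufficient.

## 4. SEARCH BY REGIONS

Equalizability is a condition on submatrices of every order. We now show that for regions it can be decided by looking at four regions and four locations at a time. Define

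$$F=\begin{pmatrix}1&0&0\\0&1&0\\1&1&1\end{pmatrix},\qquad G=\begin{pmatrix}1&0&0&0\\1&1&0&1\\1&0&1&1\\0&1&1&1\end{pmatrix}.$$

A matrix *contains* $F$ or $G$ if it has such a submatrix after its rows and columns are reordered. Thus $F$ occurs when three regions have a common point and two of them each have a point lying in neither of the others.

**THEOREM 4.1:** A matrix of zeros and ones is equalizable if, and only if, it contains neither $F$ nor $G$. Consequently, for $b$ of gamma type, a finite family of regions has the Koopman property for all costs if, and only if, its matrix contains neither $F$ nor $G$.

**PROOF:** Both matrices are nonsingular, with $F^{-1}\mathbf 1=(1,1,-1)$ and $G^{-1}\mathbf 1=(1,1,1,-1)$. This gives necessity.

For sufficiency, suppose the matrix contains neither, and let $M$ be a nonsingular submatrix of least order $n$ for which $z=M^{-1}\mathbf 1$ has a negative coordinate. Clearly $n\ge2$. Let $X$ be the set of rows of $M$, and identify column $j$ with a subset $A_j$ of $X$. For $x\in X$, let $w^x=M^{-1}e_x$, where $e_x$ is the unit vector at $x$.

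*Step 1: the form of $M^{-1}$.* Suppose $w^x_j\ne0$. By the cofactor formula, the matrix $M'$ obtained by deleting row $x$ and column $j$ is nonsingular. The vector $v=z-(z_j/w^x_j)w^x$ has $v_j=0$ and satisfies $Mv=\mathbf 1$ off row $x$. Its other coordinates therefore form $(M')^{-1}\mathbf 1$, and the minimality of $n$ gives $v\ge0$.

Each $j$ has some $x$ with $w^x_j\ne0$. So no $z_j$ is zero, since otherwise $v=z$. Put $u^x_j=w^x_j/z_j$. The inequality $v\ge0$ now says that, whenever $u^x_j\ne0$,

$$u^x_i/u^x_j\ge1\ \text{ if }z_i<0,\qquad u^x_i/u^x_j\le1\ \text{ if }z_i>0.\tag{4.1}$$

Since $w^x\ne0$, it follows that $u^x_i\ne0$ for all $x$ when $z_i<0$. If $z_i$ and $z_{i'}$ were both negative, then (4.1) would give $u^x_i=u^x_{i'}$ for all $x$, and two rows of $M^{-1}$ would be proportional. Hence $z$ has exactly one negative coordinate. Give it the index $0$, and write $D=A_0$.

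Let $N_x=\{j\ne0:u^x_j\ne0\}$. By (4.1), the numbers $u^x_j$ for $j\in N_x$ have the sign of $u^x_0$ and are all equal. So when $N_x$ is nonempty, the equation $Mw^x=e_x$ yields

$$\sum_{j\in N_x}z_j1_{A_j}=\gamma_x1_D\quad\text{on }X\setminus\{x\},\qquad\text{for some }\gamma_x>0.\tag{4.2}$$

The coefficients on the left are positive, so $A_j\subset D\cup\{x\}$ for $j\in N_x$. Each $j\ne0$ belongs to some $N_x$. Thus every column has at most one point outside $D$.

*Step 2: the columns which leave $D$.* We have $D\ne X$, for otherwise $z$ would be a unit vector. If $x\in D$, then $w^x$ is supported on columns contained in $D$. Those columns therefore span all functions on $D$, and there are exactly $|D|$ of them. Each of the other $n-|D|$ columns has one point outside $D$, and together they cover $X\setminus D$. So each $x\notin D$ lies in exactly one column, which we denote by $A^x$.

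Call a column *inner* if it is a proper subset of $D$. Let $x\notin D$. Row $x$ of $Mz=\mathbf 1$ shows that $A^x$ has coefficient $1$ in $z$. Row $x$ of $Mw^x=e_x$ shows that its index is in $N_x$. The remaining indices in $N_x$ form a set $I_x$ of inner columns, and (4.2) becomes

$$1_{A^x}+\sum_{j\in I_x}z_j1_{A_j}=\gamma_x\quad\text{on }D.\tag{4.3}$$

The inner columns and $D$ are linearly independent. Hence $1_{A^x}$ can be constant on $D$ only if that constant is $\gamma_x$. It follows that $A^x$ meets $D$, so that $\gamma_x\ge1$. It also follows that $D\setminus A^x$ is nonempty if $\gamma_x>1$.

We record one consequence of the absence of $F$:

$$\text{an inner column which meets }A^x\text{ contains }D\setminus A^x.\tag{4.4}$$

Indeed, suppose $B$ is inner, $p\in B\cap A^x$, and $y\in D\setminus(A^x\cup B)$. Then rows $x,y,p$ and columns $A^x,D,B$ form $F$.

*Step 3: the case where some $\gamma_x>1$.* Write $A=A^x$ and choose $y\in D\setminus A$. By (4.3), every point of $A\cap D$ lies in an inner column. Let $B_1$ be maximal under inclusion among the inner columns which meet $A$. Since $B_1\ne D$, (4.4) gives a point $p_2\in(A\cap D)\setminus B_1$. Let $B_2$ be an inner column containing $p_2$. By maximality there is a point $p_1\in B_1\setminus B_2$.

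By (4.4), both $B_1$ and $B_2$ contain $D\setminus A$. So both contain $y$, and $p_1\in A$. Rows $x,p_1,p_2,y$ and columns $A,B_1,B_2,D$ now form $G$, a contradiction.

*Step 4: the case where every $\gamma_x=1$.* If $X\setminus D=\{x\}$, then (4.3) holds on all of $X$ and gives a nonnegative solution of $Mz=\mathbf 1$, which is impossible. So there are distinct $x,x'\notin D$. The columns $A^x$ and $A^{x'}$ are disjoint, since for a common point $p$, rows $x,x',p$ and columns $A^x,A^{x'},D$ would form $F$.

Choose $p\in A^{x'}\cap D$. By (4.3), $p$ lies in a column $B$ of $I_x$, and $B$ is disjoint from $A^x$ because $\gamma_x=1$. But (4.4), applied to $x'$, shows that $B$ contains $D\setminus A^{x'}$, which includes the nonempty set $A^x\cap D$. This contradiction proves the first assertion. The second follows from Theorem 3.3.

Both configurations are needed, since $G$ does not contain $F$. The following example shows that no finite list suffices when coverage may take values other than $0$ and $1$.

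**EXAMPLE 4.2:** For $m\ge2$, let

$$M=\begin{pmatrix}I_m&0\\ \frac1{m-1}\mathbf 1^{T}&1\end{pmatrix}.$$

The last coordinate of $M^{-1}\mathbf 1$ is $-1/(m-1)$. A nonsingular proper submatrix which omits the last row is a permutation matrix. One which uses the last row and $l\le m-1$ other rows must use the $l$ matching columns and one more. Its solution has $l$ coordinates equal to $1$, and a last coordinate with the sign of $1-l/(m-1)\ge0$. Thus there are minimal nonequalizable matrices of every order greater than two.

For nested regions, a larger class of detection functions is allowed.

**THEOREM 4.3:** Let $A_1,\dots,A_d$ be regions, any two of which are disjoint or nested, and suppose that one of them properly contains another. Let $b$ be regular. The family has the Koopman property for all costs if, and only if, $\log b'$ is convex.

**PROOF:** Let $\Psi$ be the inverse of $-\log b'$. If $y=\Psi(u)$, then $\Theta_s(y)-y=\Psi(u+s)-\Psi(u)$. So $\Theta_s(y)-y$ is increasing in $y$ for every $s$ exactly when $\Psi$ is convex, that is, when $\log b'$ is convex.

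For necessity, the matrix $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ is a submatrix of $K$, and it is embedded for suitable costs as in the proof of Theorem 3.3. Theorem 3.1 and the second coordinate of (3.1) give $\Theta_s(z_1+z_2)-\Theta_s(z_1)\ge z_2$ for all $z_1,z_2\ge0$, as required.

For sufficiency, note that $F$ and $G$ each have two columns which are neither disjoint nor nested. By Theorem 4.1 and Lemma 2.3, the system admits truncation. The proof of Theorem 2.2 used the form of $b$ only to produce $\bar q$ and $t>0$ satisfying (2.4). Number the regions so that $i<j$ whenever $A_i$ properly contains $A_j$, and put

$$y_j=\sum_{i<j,\ A_i\supset A_j}q_1(i),\qquad \bar q(j)=\Theta_s(y_j+q_1(j))-\Theta_s(y_j),\qquad t=\Theta_s(0).$$

The first two parts of (2.4) are clear. The regions containing a given point form a chain, along which the sum defining $K\bar q$ telescopes to $\Theta_s(Kq_1)-t$. This completes the proof.

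By Hölder's inequality, $\log b'$ is convex for every mixture of exponential detection functions whose rate has finite mean. So for nested regions the distribution of the sweep width need not be gamma.

## 5. SEARCH ALONG TRACKS

For tracks the costs are fixed, since every track is charged at the same rate. Nevertheless Lemma 3.2 applies, because the widths of bands of tracks can play the part of costs.

**THEOREM 5.1:** Consider tracks in $d$ directions, and let $b$ be regular.

(a) If $d=1$, the Koopman property holds.

(b) If $d=2$, the Koopman property holds if, and only if, $b$ is of gamma type.

(c) If $d\ge3$, the Koopman property fails.

When the property holds, every prior has a uniformly optimal plan. When it fails, there is a probability density of bounded support for which no uniformly optimal plan exists and some incrementally optimal sequence is not totally optimal.

**PROOF:** Part (a) is Theorem 2.1 of [14], applied to the density of $x\cdot\nu_1$. Sufficiency in (b) follows from Lemma 2.3(a) and Theorem 2.2. The existence of plans follows from Theorem 3.1. In the remaining cases we embed a matrix using measures which have densities of bounded support, and show that the conclusion of Lemma 3.2 fails. That lemma and Theorem 3.1 then give the last assertion.

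*Two directions.* Use the coordinates $(x\cdot\nu_1,x\cdot\nu_2)$. Let

$$I_1=J_0=[0,2),\qquad I_2=J_1=[2,4),\qquad J_2=[4,5).$$

Let $Q_1,\dots,Q_4$ be the uniform probability measures on $I_1\times J_0$, $I_1\times J_1$, $I_2\times J_1$, and $I_2\times J_2$. Let $S_1,\dots,S_4$ be $\{1\}\times I_1$, $\{2\}\times J_1$, $\{1\}\times I_2$, and $\{2\}\times J_2$. Then $K^*Q$ equals $1$ on these four sets, $\frac12$ on $\{2\}\times J_0$, and $0$ elsewhere. This embeds the matrix given by

$$Mz=(z_1,\ z_1+z_2,\ z_2+z_3,\ z_3+z_4).$$

We show that (3.1) for this $M$ forces $b$ to be of gamma type.

Put $\Delta(y)=\Theta_s(y)-y$, so that (3.1) reads $M^{-1}\Delta(Mz)\ge0$. For $z=(u,v,w,0)$, its second and fourth coordinates give

$$\Delta(u+v)-\Delta(u)\ge0,\qquad \Delta(u+v)-\Delta(u)\ge\Delta(w+v)-\Delta(w).$$

Interchanging $u$ and $w$ shows that the second inequality is an equality. Since $\Delta$ is continuous, it is affine with nonnegative slope. Hence $\Theta_s(y)=\theta(s)y+t(s)$, where $\theta$ and $t$ are continuous, $\theta\ge1$, and $t(s)>0$ for $s>0$.

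The identity $\Theta_{s+s'}=\Theta_s\circ\Theta_{s'}$ gives

$$\theta(s+s')=\theta(s)\theta(s'),\qquad t(s+s')=\theta(s)t(s')+t(s).$$

So $\theta(s)=e^{\beta s}$ with $\beta\ge0$. Recall that $b'(t(s))=e^{-s}b'(0)$. If $\beta=0$, then $t(s)=s/\alpha$ for some $\alpha>0$, and $b'(y)=b'(0)e^{-\alpha y}$. If $\beta>0$, symmetry in $s$ and $s'$ gives $t(s)=(e^{\beta s}-1)/\alpha$ for some $\alpha>0$, and $b'(y)=b'(0)(1+\alpha y)^{-1/\beta}$. Boundedness of $b$ then requires $\gamma=1/\beta-1>0$. In both cases $b$ has the form (1.1).

*Three or more directions.* We embed $F$, for which $F^{-1}\mathbf 1$ has a negative coordinate. Put

$$w_i=\sqrt{2-(\nu_i\cdot\nu_3)^2}.$$

Then $w_3=1$, and $w_i>1$ for $i\ne3$. Let $\Lambda$ be the positive definite square root of $\frac14(2I-\nu_3\nu_3^T)$. Let $Q_3$ be the distribution of $\Lambda(U_1,U_2)^T$, where $(U_1,U_2,U_3)$ is uniform on the unit sphere in three-space. This measure has a density on an ellipse $R_3$. By Archimedes' theorem, the component of a uniform point of the sphere along any unit vector is uniform on $[-1,1]$. Hence, under $Q_3$, each $x\cdot\nu_i$ is uniform on $[-w_i/2,w_i/2]$. Set

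$$S_j=\{j\}\times[-w_j/2,w_j/2]\qquad\text{for }j=1,2,3.$$

For $j=1,2$, let $\nu_j^\perp$ be a unit vector perpendicular to $\nu_j$. Let $Q_j$ spread mass $w_j-1$ uniformly over the rectangle

$$R_j=\{x:\ |x\cdot\nu_j|\le w_j/2,\ \ H\le x\cdot\nu_j^\perp\le2H\}.$$

If $i\ne j$, then $\nu_j^\perp\cdot\nu_i\ne0$. So for large $H$ we have $|x\cdot\nu_i|>w_i/2$ on $R_j$, and the density of $x\cdot\nu_i$ under $Q_j$ is $O(1/H)$. Thus $R_1,R_2,R_3$ are disjoint, and conditions (i) and (ii) hold with $M=F$.

It remains to check (iii). On $S_j$, for $j=1,2$, we have $K^*Q=1/w_j+(w_j-1)/w_j=1$. On $S_3$ it equals $1/w_3=1$. On tracks of a direction $i>3$ which meet the ellipse it equals $1/w_i<1$. Elsewhere it is $O(1/H)$. So (iii) holds for large $H$, and the theorem is proved.

The functional equation solved in the case of two directions is the one behind Pollak's classification of additive utilities with linear Engel curves [9]. Here the linearity is not assumed; it is forced by monotonicity on crossing tracks.

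**REMARK 5.2:** Lemma 2.3(a) also applies to a target which moves once. Let $R$ be the set of pairs of positions at two times, and let $S$ consist of two copies of the search space with Lebesgue measure. Suppose that the two positions have any joint distribution with absolutely continuous marginals, that detection is exponential in the sum of the two effort densities encountered, and that both times draw on one budget. By Theorems 2.2 and 3.1, the optimal effort at each time and place may be chosen to increase with that budget. The increments here are increments of budget, each of which may be spent at either time.

## REFERENCES

[1] Arkin, V. I., "Uniformly Optimal Strategies in Search Problems," Theor. Probability Appl. *9*, 674–680 (1964).

[2] Caffarelli, L. A. and R. J. McCann, "Free Boundaries in Optimal Transport and Monge-Ampère Obstacle Problems," Ann. of Math. *171*, 673–730 (2010).

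[3] Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani, "Least Angle Regression," Ann. Statist. *32*, 407–499 (2004).

[4] Hastie, T., J. Taylor, R. Tibshirani, and G. Walther, "Forward Stagewise Regression and the Monotone Lasso," Electron. J. Statist. *1*, 1–29 (2007).

[5] Hong, L., "The True Detection Probability versus the Subjective Detection Probability of a Uniformly Optimal Search Plan," arXiv:2601.00350 (2026).

[6] Koopman, B. O., "The Theory of Search: III. The Optimum Distribution of Searching Effort," Operations Res. *5*, 613–626 (1957).

[7] Komlós, J., "A Generalization of a Problem of Steinhaus," Acta Math. Acad. Sci. Hungar. *18*, 217–229 (1967).

[8] Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher, "An Analysis of Approximations for Maximizing Submodular Set Functions I," Math. Programming *14*, 265–294 (1978).

[9] Pollak, R. A., "Additive Utility Functions and Linear Engel Curves," Rev. Econ. Stud. *38*, 401–414 (1971).

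[10] Richardson, H. R. and B. Belkin, "Optimal Search with Uncertain Sweep Width," Operations Res. *20*, 764–784 (1972).

[11] Rockafellar, R. T., "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 104–127 (1969).

[12] Rosset, S., J. Zhu, and T. Hastie, "Boosting as a Regularized Path to a Maximum Margin Classifier," J. Mach. Learn. Res. *5*, 941–973 (2004).

[13] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley (1986).

[14] Stone, L. D., "Total Optimality of Incrementally Optimal Allocations," Nav. Res. Log. Quart. *20*, 419–430 (1973).

[15] Stone, L. D., *Theory of Optimal Search*, Academic Press (1975).

[16] Washburn, A., "Piled-Slab Searches," Operations Res. *54*, 1193–1200 (2006).
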